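\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\nrm}[1]{\lvert #1\rvert}
\newcommand{\op}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{How Many Bits Does Quantization Error Compensation Need?\\
A Sharp Threshold for Linear Networks and a Remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear network, letting each layer compensate for the quantization error of its predecessors cannot increase the mean-square output error, provided the weights are dithered on an unbounded grid of fixed step. We ask what happens when the number of bits is fixed instead, so that the step follows the size of the corrected weights. For wide rotation-invariant networks and a dithered group-wise codebook of $2^b$ levels, we compute the limiting output error at every compensation strength. There is a sharp threshold. Below it the error is bounded uniformly in the depth. Above it, at some finite depth, the error diverges with the width, while the uncompensated error stays finite. At full strength the threshold is $\chi\kappa=3-2\sqrt2$, where $\kappa$ is the relative noise of the quantizer and $\chi$ is the mean inverse squared singular value of a layer. A strength $\alpha$ is stable at some precision exactly when $(1-\alpha)^2<1/\chi$. For Gaussian weights, every positive strength fails at the second layer, at every bit width. We then show that compensating on a subspace of the inputs gives error at most $8\kappa$ at every depth and for every singular-value law, once $\kappa\le1/13$. If the law has no atom at zero, the error can be made $(1+o(1))\kappa$, that of a single layer.
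\end{abstract}

\section{Introduction}

A layer that is quantized after its predecessors receives a perturbed input. Quantization error propagation (QEP) \cite{qep} and related methods \cite{gptaq,qronostheory} adjust the weights of the layer by least squares to undo the perturbation, and then round them. Guo \cite[Theorem~8]{guo} proved that in a linear network this never increases the mean-square output error, if rounding adds noise with the same second moments whether or not the weights were adjusted. For square invertible layers he also showed that full strength is best, and that for random weights it gains $10\log_{10}L$~dB at depth $L$ on a fine grid \cite[Corollary~10, Example~11]{guo}.

The hypothesis on the noise describes an unbounded grid with a step chosen beforehand. Such a grid charges nothing for the size of the weights, and \cite{guo} observes in passing that the corrected weights need not be square integrable. A stored model has a fixed number of bits per weight, and its scales are usually fitted to the weights being rounded, as in the 8B experiments of \cite{guo}. This suggests a question: \emph{does compensation still help when both schemes are given the same number of bits?} The two problems differ by a feedback loop. Undoing an error requires an inverse, the inverse enlarges the weights, and larger weights are rounded more coarsely, which leaves more error to undo.

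The size of updated weights has been studied within one layer. Bounds for OPTQ in \cite{qronostheory} control the alphabet that a layer needs, and \cite{keung} points out that a fitted scale can offset a gain computed at fixed noise variance. Growth of the QEP correction with depth is reported in \cite{twopass}. To our knowledge, the effect of this growth on later rounding errors has not been followed through a network. We do so exactly, for wide random networks.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{The error at a fixed bit width} (Sections~\ref{sec:layer} and~\ref{sec:network}). Theorem~\ref{thm:main} gives the limiting error for a finite codebook and the first depth at which it diverges. The two moments used in \cite{guo} no longer determine the next step. The proof carries the norm of the inverse along the whole segment between the original and the quantized activations.
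\item \textbf{A sharp threshold} (Section~\ref{sec:threshold}). Each strength has a critical noise level that separates bounded error from divergence (Theorem~\ref{thm:threshold}). We find it in closed form at full strength, and through an explicit series at all strengths for orthogonal layers. Both the comparison with no compensation and the optimality of full strength fail.
\item \textbf{A guarantee for every spectrum} (Section~\ref{sec:remedy}). Giving up the input directions that the first layer attenuates most keeps the error below $8\kappa$ at all depths when $\kappa\le1/13$ (Theorem~\ref{thm:remedy}). A small error $\varepsilon$ then needs $\frac12\log_2(1/\varepsilon)+O(1)$ bits per weight, against $\frac12\log_2(L/\varepsilon)+O(1)$ without compensation.
\end{enumerate}

\paragraph{Scope.} As in the linear theorem of \cite{guo}, the activations are the identity, the rounding is dithered and the correction is undamped. Our statements are limits in probability as the width grows at fixed depth. They make no claim about trained models.

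\section{Setting}\label{sec:setting}

Matrices are real and $d\times d$ unless stated otherwise. Write $\tau(A)=\tr A/d$, $\nrm A^2=\tau(A^\top A)$, and $\op A$ for the spectral norm. Limits of random quantities are in probability as $d\to\infty$, and $x\approx y$ means $x-y\to0$. A sequence of matrices $A$ is
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \emph{bounded} if $\mathbb P(\op A\le C)\to1$ for some constant $C$;
\item \emph{flat} if all entries of $A-\tau(A)I$ tend to zero uniformly;
\item \emph{degenerate} if for every $k$ there is $\varepsilon>0$ with $\mathbb P\bigl(\tau((A^\top A+\varepsilon^2)^{-1})\ge k\bigr)\to1$.
\end{itemize}
A degenerate matrix remains so after multiplication by bounded matrices, since each singular value grows by at most a constant factor.

\paragraph{The network.} The teacher has independent, identically distributed layers $W_l=U_lS_lV_l^\top$. The three factors are independent: $U_l$ is Haar on $SO(d)$, $V_l$ is Haar on $O(d)$, and $S_l$ is bounded, diagonal and positive. The empirical law of the diagonal of $S_l$ tends to $\mu$, with
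\[
\int s^2\,d\mu=1,\qquad \chi:=\int s^{-2}\,d\mu\in[1,\infty].
\]
When $\chi<\infty$ we assume that $S_l^{-1}$ is bounded; Section~\ref{sec:remedy} does not need this. Orthogonal layers have $\chi=1$. Layers with independent $N(0,1/d)$ entries have $\chi=\infty$.

\paragraph{The quantizer.} Fix a bit width $b\ge1$ and a group size $g\ge2$ dividing $d$. Each row of a target $T$ is cut into groups of $g$ entries. A group uses $2^b$ equally spaced levels from its minimum to its maximum. Let $\Delta_{ij}$ be the spacing in the group of entry $(i,j)$. Rounding uses subtractive dither, and no target lies outside its codebook. The result is therefore $T+E$ with $E_{ij}=\Delta_{ij}u_{ij}$, where the $u_{ij}$ are independent, uniform on $[-\frac12,\frac12]$, and independent of the teacher and of earlier layers \cite{gs}. The format enters our results through one number,
\[
\kappa=\frac{\E R_g^2}{12\,(2^b-1)^2},
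\]
where $R_g$ is the range of $g$ independent standard normal variables.

\paragraph{The schemes.} Put $X_1=Z_1=I$ and
\[
X_{l+1}=W_lX_l,\qquad Z_{l+1}=(T_l+E_l)Z_l,\qquad \delta_l=X_l-Z_l .
\]
The error at depth $l$ is $\nrm{\delta_{l+1}}^2$, the squared error per coordinate on white inputs. BASE takes $T_l=W_l$. QEP with strength $\alpha\in(0,1]$ and $\beta=1-\alpha$ takes
\[
T_l=W_l+\alpha W_l\delta_lZ_l^\top(Z_lZ_l^\top)^{-1}=W_l(\beta I+\alpha G_l^{-1}),\qquad G_l=Z_lX_l^{-1}.
\]
Every calibration input of full row rank gives these same targets. The inverses exist almost surely. Indeed, if $T_l$ is invertible, then rotation invariance makes its steps positive. So $G_{l+1}$ has a density, and $G_{l+1}$ and $T_{l+1}$ are invertible.

\paragraph{Summary of the results.} Table~\ref{tab:map} compares the two ways of fixing the precision.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}p{5.2cm}p{3.3cm}p{6.4cm}@{}}
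\toprule
Statement & Fixed step \cite{guo} & Fixed bit width\\
\midrule
Full strength is no worse than BASE at every depth & holds & iff $\chi\kappa\le3-2\sqrt2$ (Cor.~\ref{cor:full})\\
The error is bounded in depth at high enough precision & for all $\alpha\in(0,1]$ & iff $(1-\alpha)^2<1/\chi$ (Thm.~\ref{thm:threshold})\\
QEP helps two Gaussian layers & holds & fails for all $\alpha\in(0,1]$ and $b$ (Thm.~\ref{thm:main})\\
Full strength is best & holds & fails (Cor.~\ref{cor:full})\\
Gain $10\log_{10}L$ at high precision & at full strength & on a subspace, if $\mu(\{0\})=0$ (Thm.~\ref{thm:remedy})\\
\bottomrule
\end{tabular}
\caption{Square random layers. The middle column concerns expectations at any width, and the last column concerns limits at large width.}\label{tab:map}
\end{table}

\section{One layer: the cost of undoing a rounding error}\label{sec:layer}

The steps $\Delta_{ij}$ depend on the target, so the rounding error is neither independent of the weights nor identically distributed. At large width it nevertheless behaves like an independent Gaussian matrix.

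We use the language of free probability \cite{ns}. Let $F$ be a circular element of variance $\nu$, free from a family $\mathcal A$. For every word $P$ in $F$, $F^*$, $\mathcal A$ and $\mathcal A^*$,
\begin{equation}\label{eq:sd}
\tau(FP)=\nu\sum_{P=P_1F^*P_2}\tau(P_1)\,\tau(P_2).
\end{equation}
These relations determine all mixed moments from those of $\mathcal A$. We use the same letter for a matrix and its limit.

\begin{proposition}[Rounding with a fitted scale]\label{prop:free}
Let $T_0$ be deterministic and bounded, with $T_0^\top T_0$ flat and $\kappa\nrm{T_0}^2\to\nu>0$. Let $U$ be Haar on $SO(d)$, let $E$ be the rounding error of $UT_0$, and put $F=U^\top E$. Let $\mathcal A$ be a finite family of bounded deterministic matrices.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
\item $F$ is bounded, and $UPU^\top$ is flat for every polynomial $P$ in $F$, $\mathcal A$ and their transposes. Along any subsequence on which the joint moments of $\mathcal A$ and its transposes converge, $F$ tends to a circular element of variance $\nu$, free from $\mathcal A$.
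\item If $M\in\mathcal A$ and $\nu\nrm M^2\to r<1$, then $N=(I+FM)^{-1}$ is bounded. Flatness and convergence of moments extend to polynomials that involve $N$ and $N^\top$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:free}. The next statement gives the size of the inverse on both sides of $r=1$.

\begin{corollary}\label{cor:inverse}
In the setting of Proposition~\ref{prop:free}, let $A,B,D$ be bounded and deterministic.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item Under the hypothesis of (b),
\[
\tau(BN)\approx\tau(B),\quad \nrm{BN}^2\approx\frac{\nrm B^2}{1-r},\quad
\tau(BNFD)\approx0,\quad \nrm{BNFD}^2\approx\frac{\nu\nrm B^2\nrm D^2}{1-r}.
\]
\item Suppose that $\lim_{\varepsilon\downarrow0}\liminf_d\,\nu\,\tau((A^\top A+\varepsilon^2)^{-1})\ge1$, that $B$ is invertible and that $\liminf_d\nrm B>0$. Then $(A+F)B^{-1}$ is degenerate.
\end{enumerate}
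\end{corollary}

\begin{proof}
It suffices to work in the limit along an arbitrary convergent subsequence.

(i) By \eqref{eq:sd}, the elements $B(FM)^k$, $k\ge0$, are orthogonal, have squared norms $\nrm B^2r^k$, and have zero trace for $k\ge1$. The elements $B(FM)^kFD$ are orthogonal, have squared norms $\nu\nrm B^2\nrm D^2r^k$, and have zero trace. The series $N=\sum_k(-FM)^k$ converges in $\nrm\cdot$, since its remainder $N(-FM)^m$ has norm at most $\op Nr^{m/2}$. Summing gives the four formulas.

(ii) Put $Y=A+F$. For $\eta>0$ let $v=\eta\,\tau((Y^*Y+\eta^2)^{-1})$ and $w=\eta+\nu v$. We use the standard subordination identity
\begin{equation}\label{eq:sub}
\eta\,\tau\bigl(B(Y^*Y+\eta^2)^{-1}B^*\bigr)=w\,\tau\bigl(B(A^*A+w^2)^{-1}B^*\bigr).
\end{equation}
To derive it, write $\mathbf Y=\bigl(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\bigr)$, define $\mathbf A,\mathbf F$ likewise, and put $R=(\mathbf Y-i\eta)^{-1}$. Both diagonal blocks of $R$ have trace $iv$. For every $2\times2$ matrix $\mathbf B$ over the algebra generated by $A$ and $B$, \eqref{eq:sd} gives $\tau(\mathbf B\mathbf FR)=-i\nu v\,\tau(\mathbf BR)$, by a power series for large $\eta$ and by analyticity for all $\eta>0$. Hence $\tau(\mathbf B(\mathbf A-iw)R)=\tau(\mathbf B)$, so $\tau(\mathbf BR)=\tau(\mathbf B(\mathbf A-iw)^{-1})$. The lower diagonal block gives \eqref{eq:sub}.

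With $B=I$, \eqref{eq:sub} gives $\eta=w\,[1-\nu\tau((A^*A+w^2)^{-1})]$, and in particular $w\le\eta+\sqrt\nu$. Given $k\ge1$, choose $\varepsilon\le1$ with $\nu\tau((A^*A+\varepsilon^2)^{-1})\ge1-1/k$ in every subsequential limit, and take $\eta=\varepsilon/k$. If $w\ge\varepsilon$, then $w/\eta\ge k$. If $w<\varepsilon$, the bracket is at most $1/k$, and again $w/\eta\ge k$. So $\tau(B(Y^*Y+\eta^2)^{-1}B^*)\ge ck$, with $c>0$ independent of $k$. Finally, for $H=YB^{-1}$ and $\xi=\eta/\sup_d\op B$,
\[
(H^\top H+\xi^2)^{-1}=B(Y^\top Y+\xi^2B^\top B)^{-1}B^\top\succeq B(Y^\top Y+\eta^2)^{-1}B^\top .\qedhere
\]
\end{proof}

The constants in these conclusions depend only on those in the hypotheses. Both statements therefore apply to random data that are independent of $(U,u)$ and satisfy the hypotheses in probability: pass to a subsequence on which they hold almost surely, and condition. At layer $l$ we always condition on the earlier layers and on $S_l,V_l$.

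We also need some standard facts about a teacher layer $USV^\top$ and bounded matrices $K,K'$ independent of it. By concentration on the sphere, the entries of $K^\top(VS^2V^\top-I)K'$ tend to zero uniformly. Left multiplication by $SV^\top$ thus preserves inner products in the limit, and preserves flatness of $K^\top K$. The relation $\nrm{SV^\top K}/\nrm K\to1$ holds even for unbounded $K\ne0$, since the squared ratio is an average of quadratic forms of $VS^2V^\top$ at unit vectors. When $\chi<\infty$, asymptotic freeness of Haar orthogonal matrices \cite{cs} gives
\begin{equation}\label{eq:haar}
\nrm{KVS^{-1}}^2\approx\chi\nrm K^2,\qquad\text{and}\qquad
\nrm{SV^\top KVS^{-1}}^2\approx\chi\nrm K^2\quad\text{if }\tau(K)\to0 .
\end{equation}

\section{Linear networks at a fixed bit width}\label{sec:network}

Define functions $f_l:[0,1]\to[0,\infty]$ by $f_1=0$ and
\begin{equation}\label{eq:rec}
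\begin{gathered}
\nu_l=\kappa\bigl(1+\alpha^2f_l(1)\bigr),\qquad h_l(z)=1+(1-\beta z)^2f_l(\beta z),\\
f_{l+1}(z)=\chi\,\frac{\beta^2f_l(\beta z)+\nu_lh_l(z)}{1-\chi\nu_lz^2h_l(z)} .
\end{gathered}
\end{equation}
We set $f_{l+1}(z)=\infty$ if one of $\chi,\nu_l,h_l(z)$ is infinite or the denominator is not positive. Let $L_*$ be the first $l$ with $\nu_l=\infty$, and $L_*=\infty$ if there is none.

\begin{theorem}[Error at a fixed bit width]\label{thm:main}
For BASE, $\nrm{\delta_{l+1}}^2\to(1+\kappa)^l-1$ at every depth. For QEP and $l<L_*$,
\begin{equation}\label{eq:q}
\nrm{T_l}^2\to\nu_l/\kappa,\qquad \nrm{\delta_{l+1}}^2\to q_l,\qquad\text{where}\quad q_0=0,\quad q_l=(\beta^2+\nu_l)\,q_{l-1}+\nu_l .
\end{equation}
If $L_*<\infty$, the error of QEP at depth $L_*$ tends to infinity in probability. In particular, if $\chi=\infty$, this happens at depth $2$ for every strength and bit width.
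\end{theorem}

With $\nu_l$ prescribed, the recursion for $q_l$ is that of \cite[Example~11]{guo}. Here $\nu_l$ is produced by the earlier layers.

\begin{proof}
For $z\in[0,1]$ put $G_l(z)=(1-z)I+zG_l$ and $K_l(z)=(G_l-I)G_l(z)^{-1}$. Then
\begin{equation}\label{eq:K}
G_l(z)^{-1}=I-zK_l(z),\qquad G_lG_l(z)^{-1}=I+(1-z)K_l(z).
\end{equation}
Since $G_{l+1}=(T_l+E_l)G_lW_l^{-1}$,
\begin{equation}\label{eq:pencil}
G_{l+1}(z)=W_l\,G_l(\beta z)\,W_l^{-1}+zE_lG_lW_l^{-1}.
\end{equation}
We prove the following by induction, for finite $l\le L_*$.
\begin{enumerate}[label=(\Alph*),leftmargin=*,itemsep=1pt]
\item $Z_l$ is bounded, $Z_lZ_l^\top$ is flat, $\tau(X_l^\top\delta_l)\to0$ and $\nrm{\delta_l}^2\to q_{l-1}$. As $\nrm{X_l}\to1$, this gives $\nrm{Z_l}^2\to1+q_{l-1}$.
\item If $f_l(z)<\infty$, then $K=K_l(z)$ is bounded, $K$ and $K^\top K$ are flat, $\tau(K)\to0$ and $\nrm K^2\to f_l(z)$.
\item If $z>0$ and $f_l(z)=\infty$, then $G_l(z)$ is degenerate.
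\end{enumerate}
They are trivial for $l=1$. Assume them for some $l<L_*$, and drop the index $l$. Both $f(0)$ and $f(1)$ are finite, so $G=I+K(0)$ and $G^{-1}=I-K(1)$ are bounded.

\emph{Step 1 (the error).} The target is $UT_0$ with $T_0=SV^\top(I-\alpha K(1))$. By (B), $T_0^\top T_0$ is flat and $\kappa\nrm{T_0}^2\to\nu_l$, so Proposition~\ref{prop:free} applies. We have
\[
Z_{l+1}=U(T_0+F)Z,\qquad \delta_{l+1}=U(\beta SV^\top\delta-FZ).
\]
Traces with a single factor $F$ vanish in the limit, and $\nrm{FZ}^2\to\nu_l(1+q_{l-1})$. This gives (A) at $l+1$. The same argument with $T_0=SV^\top$, $\beta=1$ and $\nu_l=\kappa$ proves the statement for BASE.

\emph{Step 2 (the inverses).} For $z=0$ and $\chi<\infty$ we have $K_{l+1}(0)=U[\beta SV^\top K(0)+FG]VS^{-1}U^\top$, and (B) follows from Proposition~\ref{prop:free}(a) and \eqref{eq:haar}. Let $z>0$ and $y=\beta z$. By \eqref{eq:pencil},
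\begin{equation}\label{eq:AB}
G_{l+1}(z)=U(A+F)B^{-1}U^\top,\qquad A=z^{-1}SV^\top G(y)G^{-1},\qquad B=z^{-1}SV^\top G^{-1}.
\end{equation}
Here $A$ and $B$ are bounded, and $\nrm B$ is bounded below.

Suppose first that $\chi$ and $f(y)$ are finite. Then $M=A^{-1}$ is bounded, and $BM=I-ySV^\top K(y)VS^{-1}$. By \eqref{eq:K} and \eqref{eq:haar},
\[
\nu_l\nrm M^2\to r:=\chi\nu_lz^2h_l(z),\qquad \tau(BM)\to1,\qquad \nrm{BM}^2\to1+\chi y^2f(y).
\]
If $r<1$, then $G_{l+1}(z)^{-1}=U\,BMN\,U^\top$ is bounded. By Corollary~\ref{cor:inverse}(i), its trace tends to $1$ and its squared norm to $(1+\chi y^2f(y))/(1-r)$. Hence $\tau(K_{l+1}(z))\to0$ and
\[
\nrm{K_{l+1}(z)}^2\to\frac{\chi y^2f(y)+r}{z^2(1-r)}=f_{l+1}(z).
\]
Flatness comes from Proposition~\ref{prop:free}(b). This proves (B).

In the remaining cases $f_{l+1}(z)=\infty$, and Corollary~\ref{cor:inverse}(ii) gives (C). Its hypothesis holds directly if $r\ge1$. If $f(y)=\infty$, then $A$ is degenerate by (C) at $l$. If $\chi=\infty$, then $A$ is degenerate because $S$ is.

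\emph{Step 3 (the corrected weights diverge).} Now let $l=L_*<\infty$, so that $G$ is degenerate. Let $J$ be the orthogonal projection that subtracts the mean of each group of coordinates, and put $Q=(GG^\top+\varepsilon^2)^{-1}$. Then
\[
\nrm{G^{-1}J}^2\ge\tau(JQ)=(1-1/g)\,\tau(Q)+\frac1d\sum_{j\ne k}J_{jk}Q_{jk}.
\]
Changing the signs of the same even set of rows in $U_{l-1}$ and in the errors $u$ of layer $l-1$ preserves their law. By \eqref{eq:AB}, it conjugates $G$ by those signs. Averaging over the signs bounds the second moment of the last term by $2\fro Q^2/d^2\le2/(d\varepsilon^4)$. Hence $\nrm{G^{-1}J}\to\infty$. Since $W$ is independent of $G$, also $\nrm{TJ}\to\infty$.

\emph{Step 4 (the error diverges).} Condition on everything except the errors $u$ of layer $l$. The rows of $EZ$ are independent. The squared norm of row $i$ has mean $m_i=\frac1{12}\sum_j\Delta_{ij}^2(ZZ^\top)_{jj}$ and variance at most $3m_i^2$. Within a group, the squared range and the sum of squared deviations from the mean agree up to factors depending on $g$. So by (A), with probability tending to one, each $m_i$ lies between two positive constant multiples of the squared norm $n_i$ of row $i$ of $TJ$. Averaging over $U$ alone gives $\E\sum_in_i^2\le3\fro{TJ}^4/d$. Thus $\sum_im_i^2/(\sum_im_i)^2\to0$, and Chebyshev's inequality gives $\nrm{EZ}\ge c\nrm{TJ}$ with probability tending to one. Finally $\delta_{l+1}=\beta W\delta-EZ$, and the first term is bounded.
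\end{proof}

\section{The threshold}\label{sec:threshold}

We now study \eqref{eq:rec}, with $\kappa$ as a positive real parameter. The error has only two possible behaviours. In particular, it cannot remain finite at each depth and grow without bound, as it does for BASE.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
For $\alpha\in(0,1]$ and $\chi\in[1,\infty]$ there is a number $\kappa_c=\kappa_c(\alpha,\chi)$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item If $\kappa>\kappa_c$, then $L_*<\infty$.
\item If $\kappa\le\kappa_c$, then $L_*=\infty$, the $\nu_l$ increase to some $\nu<1/\chi-\beta^2$, and the $q_l$ increase to $\nu/(1-\beta^2-\nu)$.
\item $\frac18(1/\chi-\beta^2)_+\le\kappa_c\le(1/\chi-\beta^2)_+$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\chi=\infty$, take $\kappa_c=0$. Let $\chi<\infty$. The right-hand side of \eqref{eq:rec} is non-decreasing in $f_l$ and $\kappa$, and preserves increasing limits in $[0,\infty]$. So $f_l$ is non-decreasing in $l$ and $\kappa$, and left-continuous in $\kappa$. Let $\kappa_c$ be the supremum of the $\kappa$ with $L_*=\infty$, or zero if there are none. Then (i) holds.

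If $L_*=\infty$, the denominators at $z=1$ are positive, so $\nu_l<1/\chi$ for all $l$. By left-continuity, $\nu_l\le1/\chi$ also at $\kappa=\kappa_c$. Hence $L_*=\infty$ for all $\kappa\le\kappa_c$. For such $\kappa$ put $f=\sup_lf_l$ and $\nu=\sup_l\nu_l$, so that $f(1)<\infty$. Dropping the denominator in \eqref{eq:rec} gives
\[
f(z)\ge\chi\nu+\chi(\beta^2+\nu)(1-\beta z)^2f(\beta z).
\]
Iterating from $z=1$,
\[
f(1)\ge\chi\nu\prod_{j\ge1}(1-\beta^j)^2\,\sum_{k\ge0}\bigl[\chi(\beta^2+\nu)\bigr]^k .
\]
The product is positive, so $\chi(\beta^2+\nu)<1$. With \eqref{eq:q} this gives (ii). Since $\kappa\le\nu$, it also gives the upper bound in (iii).

For the lower bound, suppose $8\kappa\le1/\chi-\beta^2$ and $f_l\le1$. Then $\nu_lh_l\le4\kappa$, and $f_{l+1}\le(\chi\beta^2+4\chi\kappa)/(1-4\chi\kappa)\le1$.
\end{proof}

A small strength is therefore not a cautious choice. If $0<\alpha\le1-\chi^{-1/2}$, the error diverges at some depth however many bits are used, although $\alpha=0$ gives a finite error at every depth. The reason is visible in \eqref{eq:pencil}. Each layer multiplies the squared norm of the uncorrected part of $G_l-I$ by $\chi\beta^2$, and the weights must grow to act on it.

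\begin{corollary}[Full strength]\label{cor:full}
$\kappa_c(1,\chi)=(3-2\sqrt2)/\chi$. If $\kappa\le\kappa_c(1,\chi)$, then at full strength $q_l\le(1+\sqrt2)\kappa$ for all $l$. At each depth $l\ge2$ this error is strictly smaller than that of BASE, and strictly larger than that of some strength $\alpha<1$.
\end{corollary}

\begin{proof}
Let $\chi<\infty$, $\beta=0$ and $p_l=f_{l+1}(0)$. As long as $p_l<1$, \eqref{eq:rec} reads
\begin{equation}\label{eq:p}
f_{l+1}(z)=\frac{p_l}{1-z^2p_l},\qquad \nu_{l+1}=\frac\kappa{1-p_l},\qquad p_{l+1}=\chi\kappa\,\frac{1+p_l}{1-p_l},\qquad p_0=0 .
\end{equation}
The increasing sequence $p_l$ stays below $1$ exactly when the last map has a fixed point in $(0,1)$. This requires $\chi\kappa\le\max_pp(1-p)/(1+p)=3-2\sqrt2$, and the maximum is attained at $p=\sqrt2-1$.

In that case $p_l\le\sqrt2-1$, so $\nu\le\kappa/(2-\sqrt2)\le1-1/\sqrt2$ and $q_l\le\nu/(1-\nu)\le(1+\sqrt2)\kappa$. The error of BASE is at least $l\kappa$, which is larger for $l\ge3$. For $l=2$ we have $q_2=\kappa(1+\kappa)/(1-\chi\kappa)\le\sqrt2\,\kappa$.

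At a fixed depth all these quantities are smooth in $\beta$ near $0$. Let a dot denote the derivative at $\beta=0$. By \eqref{eq:p}, $\partial_zf_l(0)=0$ there, so
\[
\dot h_l(z)=\dot f_l(0)-2zf_l(0),\qquad \dot\nu_l=\kappa\bigl(\dot f_l(1)-2f_l(1)\bigr).
\]
Moreover $\dot f_{l+1}(z)$ is a positive multiple of $\dot\nu_lh_l(z)+\nu_l\dot h_l(z)$. By induction $\dot f_l\le0$. Hence for $l\ge2$ we have $\dot\nu_l<0$ and $\dot q_l=\dot\nu_l(1+q_{l-1})+\nu_l\dot q_{l-1}<0$.
\end{proof}

\begin{proposition}[Orthogonal layers]\label{prop:orth}
For $0<\nu<1-\beta^2$ put
\[
\Psi(\nu)=\nu\sum_{k\ge0}\,\prod_{j=1}^k\bigl(\beta^2+\nu-2\nu\beta^j\bigr).
\qquad\text{Then}\qquad
\kappa_c(\alpha,1)=\sup_{\nu:\,\Psi(\nu)<1}\ \frac{\nu\,(1-\Psi(\nu))}{1-(1-\alpha^2)\Psi(\nu)} .
\]
\end{proposition}

\begin{proof}
Only the points $z=\beta^k$, $k\ge0$, affect $\nu_l$. For $\chi=1$, the substitution $\psi=f/(1+z^2f)$ turns the fixed-point equations of \eqref{eq:rec} into
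\begin{equation}\label{eq:psi}
\psi(z)=\nu+(\beta^2+\nu-2\nu\beta z)\,\psi(\beta z),\qquad
\kappa=\frac{\nu\,(1-\psi(1))}{1-(1-\alpha^2)\psi(1)} .
\end{equation}
The coefficient of $\psi(\beta z)$ is at least $(1-\nu)\beta^2+\nu\alpha^2\ge0$. If $\kappa\le\kappa_c$, the limit of $f_l$ is a finite fixed point on these points, and iteration gives $1>\psi(1)\ge\Psi(\nu)$. The expression for $\kappa$ decreases in $\psi(1)$, so $\kappa_c$ is at most the supremum.

Conversely, let $\Psi(\nu)<1$. The series $\psi(z)=\nu\sum_k\prod_{j=1}^k(\beta^2+\nu-2\nu\beta^jz)$ converges, is non-negative and solves the first equation in \eqref{eq:psi}. With $y=\beta z$, that equation says
\[
1-z^2\psi(z)=(1-\nu z^2)\bigl(1-y^2\psi(y)\bigr)-\nu z^2(1-y)^2\psi(y).
\]
So positivity of $1-z^2\psi(z)$ passes from $z=1$ to every $\beta^k$. Put $f=\psi/(1-z^2\psi)$ on these points. The denominator in \eqref{eq:rec} equals $(1-z^2\psi(z))/(1-y^2\psi(y))>0$, and $f$ is a finite fixed point for the value of $\kappa$ in \eqref{eq:psi}. By monotonicity $f_l\le f$ for all $l$, so this value is at most $\kappa_c$.
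\end{proof}

\begin{example}[Two bits and groups of $128$]
Take orthogonal layers and $\alpha=\frac12$. At $\nu=\frac13$ the first two factors in $\Psi$ are $\frac14$ and $\frac5{12}$, and the others are at most $\frac7{12}$. Hence $\Psi(\frac13)\le\frac12$, and
\[
\kappa_c(\tfrac12,1)\ge\tfrac4{15}>3-2\sqrt2=\kappa_c(1,1).
\]
Tables of the normal range \cite{tippett} give $\E R_{128}^2\simeq27.3$. For $g=128$ and $b=2$ this gives $\kappa\simeq0.253$, between the two thresholds. At half strength the error is at most $\frac45$ at every depth. At full strength \eqref{eq:p} gives $p_1,\dots,p_4\simeq0.25,\,0.42,\,0.62,\,1.09$. The error therefore diverges at depth $5$, where that of BASE is about $2.1$. With three bits, $\kappa\simeq0.046$ and both strengths are stable.
\end{example}

\section{Compensation on a subspace}\label{sec:remedy}

The failure for ill-conditioned layers comes from restoring all $d$ input directions through a layer of width $d$. We now give up some of them. For $t>0$ put
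\[
\rho=\rho(t)=\int\frac{t}{s^2+t}\,d\mu(s)\in(0,1).
\]
Let $\Pi_1$ project onto the leading $n=\lfloor(1-\rho)d\rfloor$ right singular vectors of $W_1$. With $X_l^\circ=X_l\Pi_1$ and $Z_l^\circ=Z_l\Pi_1$, take the targets
\begin{equation}\label{eq:rule}
T_l=W_lX_l^\circ\bigl(X_l^{\circ\top}Z_l^\circ\bigr)^{+}X_l^{\circ\top},
\end{equation}
where $+$ is the pseudo-inverse. This is an instrumental-variable regression, with the teacher's activations as instruments. For $\Pi_1=I$ it would be QEP at full strength. The quantizer is unchanged, nothing further is stored, and the error is still measured on all input directions.

\begin{theorem}[A bound for every spectrum and depth]\label{thm:remedy}
If $\kappa\le\frac1{13}$ and $t=6\kappa$, the rule \eqref{eq:rule} has limiting error at most $8\kappa$ at every depth, for every $\mu$. If $\mu(\{0\})=0$ and $t=\kappa\sqrt{\rho(\kappa)}$, the limiting error is at most $(1+o(1))\kappa$ as $\kappa\to0$, uniformly in the depth.
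\end{theorem}

\begin{proof}
Put $k=\kappa\rho/t$. Suppose that $\bar r\in(0,1)$ satisfies $k(1+\bar r)\le\bar r(1-\bar r)$ and $\theta:=\kappa/(1-\bar r)^2\le1$, and put $\bar\nu=\kappa/(1-\bar r)$. We show that at every depth
\begin{equation}\label{eq:bound}
\lim_d\nrm{\delta_{l+1}}^2\le(1-\rho)t+\rho\theta+\bar\nu\,\frac{1+\theta}{1-\bar\nu}.
\end{equation}
Let $\Pi_l$ be the orthogonal projection onto the column space of $X_l^\circ$.

\emph{Step 1 (the teacher on the subspace).} We claim that $(W_l\Pi_l)^+$ is bounded for all $l$, and that
\begin{equation}\label{eq:teacher}
\lim\nrm{W_1(I-\Pi_1)}^2\le(1-\rho)t,\qquad \lim\nrm{(W_l\Pi_l)^+}^2\le\rho/t .
\end{equation}
Since $\mu(\{0\})<\rho$, there is $\varepsilon>0$ with $\mu([0,\varepsilon])<\rho$. So the retained singular values of $W_1$ exceed $\varepsilon$ with probability tending to one. The weight $\omega=t/(s^2+t)$ takes values in $[0,1]$ and has mass $\rho$. Among such weights, the one carried by the smallest singular values minimizes both $\int s^2\omega\,d\mu$ and $\int s^{-2}(1-\omega)\,d\mu$. This proves the claim for $l=1$.

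For $l\ge2$ write $\Pi_l=OO^\top$, where $O$ has $n$ orthonormal columns and is independent of $W_l$. Then $V_l^\top O$ has the law of $\Gamma(\Gamma^\top\Gamma)^{-1/2}$ for a Gaussian $d\times n$ matrix $\Gamma$. At least $n+cd$ entries of $S_l$ exceed $\varepsilon$ with probability tending to one. The corresponding rows of $\Gamma$ have least singular value of order $\sqrt d$, which is also the order of $\op\Gamma$. Hence $(W_l\Pi_l)^+$ is bounded.

The limiting law of $O^\top W_l^\top W_lO$ is a free compression. Its $S$-transform is $z\mapsto\mathcal S((1-\rho)z)$, where $\mathcal S$ is that of the law of $s^2$ \cite{cs,ns}. The inverse moment of a law is the limit of its $S$-transform at $-1$ \cite{hl}. Since $\int s^2/(s^2+t)\,d\mu=1-\rho$, the definition of $\mathcal S$ gives $\mathcal S(\rho-1)=\rho/((1-\rho)t)$. Multiplying by $n/d$ gives the second part of \eqref{eq:teacher}, with equality.

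\emph{Step 2 (the noise stays small).} Put
\[
H_l=Z_l^\circ(X_l^\circ)^+,\qquad M_l=H_l(W_l\Pi_l)^+=Z_l^\circ(X_{l+1}^\circ)^+,\qquad N_l=(I+E_lM_l)^{-1}.
\]
If $\Pi_lH_l$ is invertible on the range of $\Pi_l$, as it is for $l=1$, then $T_l=W_l(\Pi_lH_l)^+$ and $T_lZ_l^\circ=X_{l+1}^\circ$. Since $M_l=M_l\Pi_{l+1}$, whenever $N_l$ exists this invertibility passes to $l+1$, and
\[
H_{l+1}=(I+E_lM_l)\Pi_{l+1},\qquad T_{l+1}=W_{l+1}\Pi_{l+1}N_l .
\]
The matrices $U_l^\top T_l$, $M_lU_l$ and $U_l^\top\Pi_{l+1}U_l$ do not depend on $U_l$. So Section~\ref{sec:layer} applies with $M=M_lU_l$.

In this proof let $\nu_l=\lim\kappa\nrm{T_l}^2$ and $r_l=\lim\nu_l\nrm{M_l}^2$. For $l=1$, the matrix $T_1^\top T_1$ is a Haar conjugate of a bounded diagonal matrix, hence flat. Also $0<\nu_1\le\kappa$ and $r_1\le k\le\bar r$. Suppose that $r_l\le\bar r$. Then Proposition~\ref{prop:free} and Corollary~\ref{cor:inverse} show that $T_{l+1}$ and $H_{l+1}$ are bounded, that $T_{l+1}^\top T_{l+1}$ is flat, and that
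\[
\nu_{l+1}=\frac{\kappa(1-\rho)}{1-r_l}\le\bar\nu,\qquad \nrm{H_{l+1}}^2\to1-\rho+r_l .
\]
Given the earlier layers, the compression of $W_{l+1}^\top W_{l+1}$ to the range of $\Pi_{l+1}$ has a rotation-invariant law. Hence $\nrm{M_{l+1}}^2\approx\nrm{H_{l+1}}^2\rho/((1-\rho)t)$, and
\[
r_{l+1}=k\,\frac{1-\rho+r_l}{1-r_l}\le k\,\frac{1+\bar r}{1-\bar r}\le\bar r .
\]

\emph{Step 3 (the discarded directions).} Put $Y_l=T_lZ_l$ and $D_l=Z_l-M_lY_l$, so that $Y_1=W_1\Pi_1$ and $D_1=I-\Pi_1$. From $Z_{l+1}=Y_l+E_lZ_l$ we get $N_lZ_{l+1}=Y_l+N_lE_lD_l$. We also have $\Pi_{l+1}Y_l=Y_l$ and $M_{l+1}Y_{l+1}=H_{l+1}N_lZ_{l+1}$. Therefore
\[
Y_{l+1}=W_{l+1}\bigl(Y_l+\Pi_{l+1}N_lE_lD_l\bigr),\qquad D_{l+1}=(I-\Pi_{l+1})N_lE_lD_l .
\]
The matrices $D_l$, $U_l^\top Y_l$ and $U_l^\top X_{l+1}$ do not depend on $U_l$. Apply Corollary~\ref{cor:inverse}(i), using $\nu_l/(1-r_l)\le\theta\le1$. In the limit, $\nrm{D_l}^2\le\rho^l$. The term $\Pi_{l+1}N_lE_lD_l$ is orthogonal to $Y_l$ and to $X_{l+1}$, and its squared norm is at most $(1-\rho)\theta\rho^l$. These bounds sum to $\rho\theta$. With \eqref{eq:teacher} we obtain, for every $l$,
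\[
\lim\nrm{X_{l+1}-Y_l}^2\le(1-\rho)t+\rho\theta,\qquad \lim\nrm{Y_l}^2\le1+\theta .
\]
Now $\nrm{Z_{l+1}}^2\approx\nrm{Y_l}^2+\nu_l\nrm{Z_l}^2$ gives $\lim\nrm{Z_l}^2\le(1+\theta)/(1-\bar\nu)$. Then $\nrm{\delta_{l+1}}^2\approx\nrm{X_{l+1}-Y_l}^2+\nu_l\nrm{Z_l}^2$ gives \eqref{eq:bound}.

\emph{Step 4 (the two choices of $t$).} If $t=6\kappa$, then $k\le\frac16$ and we may take $\bar r=\frac13$. Then $\bar\nu=\frac32\kappa$ and $\theta=\frac94\kappa$. The first two terms of \eqref{eq:bound} sum to at most $6\kappa$, and the last is at most $2\kappa$ for $\kappa\le\frac1{13}$. If $\mu(\{0\})=0$, then $\rho(\kappa)\to0$. With $t=\kappa\sqrt{\rho(\kappa)}$ we have $t=o(\kappa)$, $\rho\to0$ and $k\le\sqrt{\rho(\kappa)}\to0$. For small $\kappa$ we may take $\bar r=2k$, and \eqref{eq:bound} is $(1+o(1))\kappa$.
\end{proof}

\section{Limitations and open questions}

\begin{itemize}[leftmargin=*,itemsep=2pt]
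\item Divergence in probability implies that the expected error diverges. Our upper bounds hold in probability only, and do not control the contribution of rare, nearly singular activations to an expectation.
\item The width tends to infinity first. We give no rate of divergence at depth $L_*$ and do not follow QEP beyond that depth.
\item The threshold belongs to undamped QEP with this quantizer. It is not a lower bound for all methods. A fixed ridge term keeps the targets bounded at each depth, and we have not determined its behaviour at large depth.
\item The proofs use rotation-invariant layers and dither. Nonlinear activations, deterministic rounding and feedback between columns are not treated.
\end{itemize}

\section{Related work}

The closest work is \cite{guo}, from which we take the model of compensation with dither and the error recursion at a given noise level. Its bounded-codebook counterexamples keep the scale fixed, and rely on overload or on deterministic rounding. Neither occurs here. SPFQ \cite{spfq} and the analysis of OPTQ and Qronos \cite{qronostheory} give upper bounds on errors and sufficient alphabet sizes. The studies \cite{keung,twopass} examine how fitted grids interact with error feedback. None of these works gives a threshold in the bit width for compensation across layers.

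The ingredients of the mechanism have classical analogues. Inverting a square Gaussian channel carries a large power penalty \cite{phs}, which resembles the case $\chi=\infty$. Dynamic range and roundoff noise are traded against each other in digital filters \cite{mr}. A controller with multiplicative noise has a finite long-run cost only below a noise threshold \cite{akg}.

For a single additive perturbation, the condition $\nu\tau((A^*A)^{-1})<1$, the subordination identity and the absence of outliers are known from the study of deformed circular elements and matrices with independent, identically distributed entries \cite{bl,bcc,bc}. Free limits for variance profiles go back to \cite{shl}, and our control of the least singular value rests on \cite{bvh}. In our problem each layer sets the noise level of the next. The new steps are the closed recursion \eqref{eq:rec} for this process, its threshold, and the analysis of the rule \eqref{eq:rule}.

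\section{Conclusion}

At a fixed bit width, compensation enlarges the weights and hence the rounding noise. In wide random linear networks this either settles at a level independent of the depth or ends in divergence after finitely many layers. At full strength the boundary is $\chi\kappa=3-2\sqrt2$. Compensating on a subspace removes the dependence on $\chi$ and restores the gain known for a fixed step.

\appendix
\section{Proof of Proposition~\ref{prop:free}}\label{app:free}

Call an event \emph{overwhelming} if it fails with probability $O(\exp(-d^c))$ for some $c>0$. We may assume that $\mathcal A$ is closed under transposition.

\emph{Step 1 (truncation and concentration).} The entries of $UT_0$ are sub-Gaussian at scale $d^{-1/2}$. Replacing $\Delta_{ij}$ by $\min(\Delta_{ij},d^{-2/5})$ therefore leaves $E$ unchanged on an overwhelming event, and we do so from now on. Then $\op E\le d$ always, so the complement of an overwhelming event is negligible in the expectation of any fixed polynomial.

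The range of a group is a Lipschitz function of its entries. So $E$, in the Frobenius norm, is $O(1)$-Lipschitz for the metric $\fro{U-U'}+d^{-2/5}\fro{u-u'}$. A $1$-Lipschitz function is sub-Gaussian at scale $d^{-1/2}$ on $SO(d)$ \cite{meckes}, and at scale $1$ on the cube, which is a Lipschitz image of Gaussian space. Hence any $O(1)$-Lipschitz function for our metric lies within $d^{-1/3}$ of its mean on an overwhelming event.

\emph{Step 2 (the variances).} Put $v_{ij}=\Delta_{ij}^2/12\le d^{-4/5}$. A row of $U$ is uniform on the sphere, and the squared range is homogeneous of degree two. Its mean is thus $1/d$ times the mean obtained with a standard Gaussian row. In the Gaussian case the covariance of a group is a diagonal block of $T_0^\top T_0$. By flatness, $d\,\E v_{ij}\to\nu$ uniformly.

For deterministic weights $m_j\in[0,C]$, the functions $(\sum_jv_{ij}m_j)^{1/2}$ and $(\sum_iv_{ij})^{1/2}$ are $O(1)$-Lipschitz in $U$. So on an overwhelming event, uniformly in $i$ and $j$,
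\begin{equation}\label{eq:sums}
\sum_iv_{ij}=\nu+o(1),\qquad \sum_jv_{ij}m_j=\frac\nu d\sum_jm_j+o(1).
\end{equation}

\emph{Step 3 (the free model).} We use the sharp matrix concentration theorem of \cite[Section~2.3.2]{bvh}, with deviation parameter $d^{1/10}$, in the following form. Let $X$ be a self-adjoint matrix of size $2d$, equal to its mean plus a sum of independent centred terms. Suppose that $\op{\E(X-\E X)^2}=O(1)$, and that the norms of the terms and $\op{\operatorname{Cov}X}^{1/2}$ are $O(d^{-2/5})$. Then, on an overwhelming event, the spectrum of $X$ lies within $o(1)$ of that of the semicircular matrix with the same mean and covariance.

Condition on $U$ satisfying \eqref{eq:sums}. The theorem applies to the self-adjoint dilations of $E$ and of $I+EM'$, for bounded $M'$ depending only on $U$. In the free model $E$ is replaced by $\cL+\cR$, where
\[
\cL=\sum_{i,j}\sqrt{v_{ij}}\,e_ie_j^\top\otimes\ell_{ij},\qquad
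\cR=\sum_{i,j}\sqrt{v_{ij}}\,e_ie_j^\top\otimes\ell_{ij}^*,
\]
and the $\ell_{ij}$ are creation operators on the full Fock space, with $\ell_{ij}^*\ell_{i'j'}=\mathbf 1_{(i,j)=(i',j')}$ \cite{ns}. For a scalar matrix $K$,
\begin{equation}\label{eq:fock}
\cL^*K\cL=\diag_j\Bigl(\sum_iv_{ij}K_{ii}\Bigr),\quad
\cR K\cR^*=\diag_i\Bigl(\sum_jv_{ij}K_{jj}\Bigr),\quad
\cR K\cL=(v_{ij}K_{ji})_{ij}.
\end{equation}
Taking $K=I$ bounds $\op\cL$ and $\op\cR$. Hence $\op E\le C$ on an overwhelming event.

\emph{Step 4 (flatness).} On that event each entry of $UPU^\top$ is $O(1)$-Lipschitz. Extend it to the whole space with the same constant. By Step~1 it lies within $d^{-1/3}$ of a deterministic number on an overwhelming event.

Let $\Sigma$ be a signed permutation matrix of determinant one. The map $(U,u)\mapsto(\Sigma U,\Sigma u)$ preserves the law, sends $E$ to $\Sigma E$, fixes $F$, and conjugates $UPU^\top$ by $\Sigma$. So the diagonal entries of $UPU^\top$ have a common law, and the other entries have symmetric laws. It follows that $UPU^\top$ is flat, and $\tau(P)$ is within $o(1)$ of its mean, on an overwhelming event.

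\emph{Step 5 (mixed moments).} For a word $P$, write $\tau(FP)=d^{-1}\sum_{i,j}E_{ij}(PU^\top)_{ji}$ and condition on $U$. If $x$ is uniform and centred with variance $v$, Taylor's formula gives $\E\,x\varphi(x)=v\,\E\varphi'(x)+O(v^2\sup|\varphi'''|)$, with the supremum over the support. Apply this to each $E_{ij}$. The remainders contribute $O(d^{-1}d^2d^{-8/5})=o(1)$ in expectation. The derivatives contribute
\[
\frac1d\sum_{i,j}v_{ij}\Bigl[\sum_{P=P_1F^\top P_2}(P_1)_{jj}(UP_2U^\top)_{ii}
+\sum_{P=P_1FP_2}(P_1U^\top)_{ji}(P_2U^\top)_{ji}\Bigr].
\]
Each term of the second kind is at most $d^{-4/5}\nrm{P_1}\nrm{P_2}$. By Step~4 and \eqref{eq:sums}, each term of the first kind equals $\nu\tau(P_1)\tau(P_2)+o(1)$. Since traces concentrate, \eqref{eq:sd} holds in the limit. Induction on the number of factors $F$ and $F^\top$ proves (a).

\emph{Step 6 (the inverse).} Put $M'=MU^\top$, so that $I+FM=U^\top(I+EM')U$. The matrix $M'^\top M'=UM^\top MU^\top$ is flat, and $M'M'^\top=MM^\top$ is deterministic. By \eqref{eq:sums} and \eqref{eq:fock},
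\[
\op{M'\cL}^2\le r+o(1),\qquad \op{\cR M'}^2\le r+o(1),\qquad \op{\cR M'\cL}\le d^{-4/5}\fro{M'}=o(1).
\]
So $I+\cR M'$ has a bounded inverse. So does $I+\cL M'$, whose inverse is $I-\cL(I+M'\cL)^{-1}M'$. The free model
\[
I+(\cL+\cR)M'=(I+\cR M')(I+\cL M')-\cR M'\cL M'
\]
therefore has a bounded inverse for large $d$. By Step~3, the singular values of $Y=I+FM$ lie in a fixed compact subinterval of $(0,\infty)$ with probability tending to one. On that event $N=(Y^\top Y)^{-1}Y^\top$ is approximated in norm, uniformly in $d$, by fixed polynomials in $Y$ and $Y^\top$. Thus (b) follows from (a).\qed

\end{document}
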